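# Memory requirements of near-optimal controllers for concurrent MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**
A concurrent Markov decision process (MDP) is a set of scenarios with the same states and actions. We ask how many memory states a randomized controller needs to be $\varepsilon$-optimal in every scenario without knowing which one occurs. We assume that the scenarios have common rewards and bounded hitting times, and that their transition matrices span an affine space of fixed dimension $d$. The criterion is the average reward, or the normalized discounted reward with a discount factor close enough to one. We prove that the worst-case answer is $\varepsilon^{-\max(1,d/2)}$, up to a power of $\log(1/\varepsilon)$. The bound does not depend on the number of scenarios. For $d\ge2$, a controller that is told the scenario needs as many states in the worst case, up to the same factor. For $d\ge4$ our controller infers its policy in a time polynomial in $1/\varepsilon$. For $d\le3$ our time bound is exponential.

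**Keywords** Markov decision processes · Parameter uncertainty · Finite-state controllers · Self-concordant functions

## 1 Introduction

The transition probabilities of a Markov decision process are seldom known exactly. Buchholz and Scheftelowitsch (2019) describe this uncertainty by $K$ *scenarios* and call the resulting model a *concurrent MDP*. They look for one stationary policy that maximizes a weighted sum of the rewards in the scenarios. Their motivating case is a system, such as a queue, in which a few uncertain parameters each appear in many transitions.

A stationary policy has to compromise between the scenarios. At the end of their paper, the authors therefore suggest inferring the transition probabilities first and then switching to a suitable policy. Such a controller needs memory. We determine how much memory is needed to remove the compromise, up to an error $\varepsilon$.

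The natural approach is to estimate the $d$ uncertain parameters and to act optimally for the estimate. Near a surface on which the optimal policy changes, the loss is linear in the estimation error. An accuracy of order $\varepsilon$ is then required, and there are about $\varepsilon^{-d}$ possible estimates. We show that for $d\ge2$ about the square root of this number of memory states suffices, including all states used for the inference.

### 1.1 Related work

*Multi-scenario problems* Weighted optimization is NP-hard for stationary policies (Buchholz and Scheftelowitsch 2019) and for finite horizons (Steimle et al. 2021). History-dependent policies for reachability and parity objectives are studied by Raskin and Sankur (2014), Chatterjee et al. (2025) and Bordais and Raskin (2026). Our bounds are in terms of the number of parameters rather than the number of scenarios.

*Policy portfolios* Engelen et al. (2026) compute a set of policies offline and select among them online. Their measure of a portfolio assumes that its best member has been identified. We also count the memory needed for the identification.

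*Partially observable MDPs* Near-optimal finite-memory policies exist for the average reward (Chatterjee et al. 2022). This general result does not give the optimal dependence on $\varepsilon$ in our model.

*Inference with finite memory* Hellman and Cover (1970) and Cover and Hellman (1970) solve testing and bandit problems with two hypotheses. Leighton and Rivest (1986) show that estimating one probability with squared error $\varepsilon$ takes $\Theta(1/\varepsilon)$ states. This is the square of the number needed to store the answer, an effect examined by Jain and Tyagi (2018). Berg et al. (2024) survey the area. We are not aware of tight bounds for general decision problems with several parameters.

*Approximation of convex functions* The exponent $d/2$ is that of polyhedral approximation (Dudley 1974; Bronshtein and Ivanov 1975). Arya et al. (2017) attain it for membership queries by a hierarchy of ellipsoids, which inspired the hierarchy in Sect. 3. Their algorithm has free access to the query point, whereas our controller can neither see nor store it. We obtain the ellipsoids from log-Laplace transforms, following Bubeck and Eldan (2019).

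*Small networks* The square-root savings in Sect. 4 adapt baby-step giant-step evaluation (Paterson and Stockmeyer 1973) and the splitting of variables in nondeterministic branching programs (see Jukna 2012). Reading low-order digits first is familiar from phase estimation (Kitaev 1995).

### 1.2 Contribution of the paper

We consider concurrent MDPs of fixed dimension $d$ with common rewards, bounded hitting times and a long enough horizon. Theorem 1 shows that $\varepsilon^{-\max(1,d/2)}$ memory states, times a polylogarithmic factor, give loss at most $\varepsilon$ in every scenario. One controller therefore serves all weight vectors at once. No separation between scenarios, no gap between policies and no regularity of the weights is assumed. Theorem 2 shows, by classical arguments, that the exponent is optimal for every $d$.

The controller computes the name of a good policy a few bits at a time. The first bits are found by expensive tests, while almost nothing is stored. The names are chosen so that later bits can be found by cheaper tests. For $d\ge2$, the cost of a test falls at the rate at which the number of stored prefixes grows.

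The results concern the number of memory states. We do not analyze the offline effort to compute the controller.

### 1.3 Structure of the work

Section 2 defines the problem and states the theorems. Section 3 reduces the problem to convex geometry, and Sect. 4 constructs the controller. Section 5 gives examples that prove the lower bound. Section 6 concludes.

### 1.4 Notation

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms. The span $\operatorname{sp}(v)$ is the largest entry of $v$ minus the smallest, and $\log$ has base 2. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change between occurrences. Constants with an index are fixed. Throughout,
$$p=\max(1,d/2).$$

## 2 Basic problem

A concurrent MDP has $N$ states, a finite action set, an initial distribution $\alpha$ and scenarios $k=1,\dots,K$. Scenario $k$ has a stochastic matrix $P_k^a$ for each action $a$. The *dimension* $d$ is the dimension of the affine hull of the $K$ tuples $(P_k^a)_a$. We assume $d\ge1$.

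All scenarios have the same reward vector $r\in[0,1]^N$. Some condition of this kind is necessary, because scenarios that differ only in unobserved rewards cannot be told apart. We also assume that there are numbers $\tau,T\ge1$ with the following properties.

- **(A1)** For every scenario and every pure stationary policy, some state is reached from all states in expected time at most $\tau$.
- **(A2)** In every scenario, uniformly random actions lead from any state to any other in expected time at most $T$.

Such numbers exist whenever all scenarios are unichain and communicating (see Puterman 2005 for these notions).

**Definition 1** A *controller* $\sigma$ has $m$ memory states, one of which is initial. In state $s$ with memory $z$, it draws an action $a$ from a distribution that depends on $(z,s)$. After the transition to $s'$, it draws the next memory state from a distribution that depends on $(z,s,a,s')$.

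A controller has no clock, and $m=1$ gives the stationary policies. For $\gamma\in(0,1)$, its gain in scenario $k$ is
$$G_k^\sigma=(1-\gamma)\,\mathbb E_k^\sigma\sum_{t\ge0}\gamma^t r(s_t).$$
For $\gamma=1$ we take the limit $\gamma\to1$, which is the expected average reward. Let $G_k^*$ be the optimal gain when $k$ is known. It is attained by a pure stationary policy. The *loss* in scenario $k$ is $G_k^*-G_k^\sigma$.

**Theorem 1** *For every $d\ge1$ there is a constant $C$ with the following property. Consider a concurrent MDP of dimension $d$ with common rewards that satisfies (A1) and (A2). Let $0<\varepsilon\le1/2$, $\kappa=\tau^2/\varepsilon$ and*
$$H=\begin{cases}T\exp(C\kappa^2)&\text{if }d\le3,\\ CT\kappa^{d+5}&\text{if }d\ge4.\end{cases}$$
*For every $\gamma\in[1-1/H,1]$ there is a controller with at most*
$$C\kappa^{p}(\log\kappa)^C$$
*memory states whose loss is at most $\varepsilon$ in every scenario. After a phase of expected length at most $H$, it follows a pure stationary policy forever.*

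In particular, for all weights $w(k)\ge0$ with sum one, the controller is within $\varepsilon$ of $\sum_k w(k)G_k^*$. This sum is an upper bound for all history-dependent policies.

**Theorem 2** *For every $d\ge1$ there is $c>0$ with the following property. For each $0<\varepsilon\le c$ there is a concurrent MDP of dimension $d$, with $2d+2$ states, common rewards and $\tau=T=16d$, in which every controller with*
$$\frac1K\sum_k(G_k^*-G_k^\sigma)\le\varepsilon$$
*for some $\gamma\in[1/2,1]$ has at least $c\varepsilon^{-p}$ memory states. For $d\ge2$ this holds even if the initial memory state may depend on the scenario.*

## 3 Mathematical structure of the problem

We fix a concurrent MDP as in Theorem 1 and a value $\gamma\in(0,1]$.

### 3.1 Parameters and probes

For a set $B$ of states, let $P^a(s,B)=\sum_{s'\in B}P^a(s,s')$. The following lemma chooses a barycentric spanner (Awerbuch and Kleinberg 2008).

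**Lemma 1** *There are triples $(s_i,a_i,B_i)$, $i=1,\dots,d$, such that $\theta_i=P^{a_i}(s_i,B_i)$ are coordinates on the affine hull of the scenarios. Any two points $P,\tilde P$ of the hull satisfy*
$$|P^a(s,B)-\tilde P^a(s,B)|\le|\theta-\tilde\theta|_1\qquad\text{for all }s,a,B.$$

*Proof* The maps $E\mapsto E^a(s,B)$ are finitely many linear functionals on the direction space of the hull, and they span its dual. Choose $d$ of them with the largest absolute determinant in a fixed basis. By Cramer's rule, each of the others is a combination of these with coefficients in $[-1,1]$. □

We identify a scenario with the vector $u$ given by
$$u_i=\ln\frac{1+\theta_i}{2-\theta_i}.\tag{1}$$
The scenarios then form a set $\mathcal U\subset[-1,1]^d$.

A *probe* of coordinate $i$ plays uniformly random actions until the MDP is in $s_i$, and then plays $a_i$. Its outcome is $\omega=1$ if the next state lies in $B_i$, and $\omega=0$ otherwise. Given the past, $\omega$ has mean $\theta_i$, and the probe takes at most $T+1$ steps in expectation.

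A *machine* has finitely many states, some of which are terminal. Each nonterminal state makes one probe and then moves to a random state whose distribution depends on the outcome. A machine can be run in the memory of a controller without additional states, because the memory stays unchanged during a probe.

### 3.2 A convex bound on the loss

For $x\in\mathcal U$, let $\pi_x$ be an optimal pure stationary policy for scenario $x$.

**Lemma 2** *There is a convex 1-Lipschitz function $f:\mathbb R^d\to\mathbb R$ such that, for all $u,x\in\mathcal U$,*
$$G_u^*-G_u^{\pi_x}\le C\tau^2\big(f(u)+f(2x-u)-2f(x)\big).$$

*Proof* First let $\gamma<1$. Let $P$ and $\tilde P$ be the transition matrices of $\pi_x$ in the scenarios $x$ and $u$, with parameters $\theta$ and $\tilde\theta$. Put
$$R=(I-\gamma P)^{-1},\qquad \tilde R=(I-\gamma\tilde P)^{-1},\qquad E=\gamma(\tilde P-P).$$
Let $s^*$ be the state given by (A1) for $P$. Stopping the chain at $s^*$ shows that, for every vector $v$,
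$$|(Rv)(s)-(Rv)(s^*)|\le\tau|v|_\infty+\tau(1-\gamma)|Rv|_\infty\le2\tau|v|_\infty.$$
Hence $\operatorname{sp}(Rv)\le4\tau|v|_\infty$. The rows of $E$ sum to zero, so Lemma 1 gives
$$|ERv|_\infty\le4\tau|\tilde\theta-\theta|_1|v|_\infty .$$

Now $\tilde R=R+RER+\tilde RERER$, and both $(1-\gamma)\alpha R$ and $(1-\gamma)\alpha\tilde R$ are probability vectors. Thus $G_u^{\pi_x}-G_x^*$ is a linear function of $\tilde\theta-\theta$ with coefficients bounded by $4\tau$, plus a remainder bounded by $16\tau^2|\tilde\theta-\theta|_1^2$. The inverse of (1) has bounded first and second derivatives. So there are a vector $g_x$ with $|g_x|\le C\tau$ and a number $\beta=C\tau^2$ such that
$$G_u^{\pi_x}\ge G_x^*+\langle g_x,u-x\rangle-\beta|u-x|^2\qquad(u\in\mathcal U).\tag{2}$$
The expansion is valid for every fixed pure policy, uniformly in $\gamma$. Passing to a subsequence as $\gamma\to1$ therefore gives (2) for $\gamma=1$.

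Define affine functions and their maximum by
$$A_x(v)=G_x^*+\beta|x|^2+\langle g_x+2\beta x,v-x\rangle,\qquad F=\max_{x\in\mathcal U}A_x.$$
For $u\in\mathcal U$, (2) gives $A_x(u)\le G_u^{\pi_x}+\beta|u|^2\le A_u(u)$. Hence $F(u)=G_u^*+\beta|u|^2$, and
$$G_u^*-G_u^{\pi_x}\le F(u)-A_x(u)=F(u)+A_x(2x-u)-2F(x)\le F(u)+F(2x-u)-2F(x).$$
Finally, $F$ is $C\tau^2$-Lipschitz, and we divide it by this constant. □

### 3.3 A hierarchy of local norms

Fix an integer $J\ge2$, to be chosen in Sect. 4.4. Let $Q=[-2,2]^d$ and $f^*(g)=\max_{v\in Q}(\langle g,v\rangle-f(v))$. For each *level* $j=1,\dots,J$, define on $\mathbb R^d$
$$\psi_j(v)=\frac{|v|^2}2+\ln\int_{|g|\le2}\exp\big(2^j(\langle g,v\rangle-f^*(g))\big)\,dg .$$
Its local norm and its Bregman divergence are
$$\|y\|_{j,x}^2=\langle y,\nabla^2\psi_j(x)y\rangle,\qquad D_j(v,x)=\psi_j(v)-\psi_j(x)-\langle\nabla\psi_j(x),v-x\rangle.$$

The derivatives of the logarithm are the cumulants of $2^jg$ under a log-concave distribution on $\{|g|\le2\}$. Consequently
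$$|\nabla\psi_j|\le C2^j\ \text{ on }Q,\qquad |y|\le\|y\|_{j,x}\le\sqrt5\,2^j|y|.\tag{3}$$

Linear images of log-concave distributions are log-concave, and a centered real log-concave variable $Z$ satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ (Bubeck and Eldan 2019). Thus the third derivative of $\psi_j$ at $x$ in direction $y$ has absolute value at most $2\|y\|_{j,x}^3$. That is, $\psi_j$ is self-concordant. With $t=\|v-x\|_{j,x}$, this implies (Nesterov 2004, Theorems 4.1.6–4.1.8)
$$(1-t)\|y\|_{j,x}\le\|y\|_{j,v}\le\frac{\|y\|_{j,x}}{1-t}\quad\text{if }t<1,\tag{4}$$
$$D_j(v,x)\ge t-\ln(1+t)\quad\text{for all }t,\qquad D_j(v,x)\le t^2\quad\text{if }t\le\tfrac12.\tag{5}$$

**Lemma 3** *There is a constant $C_1\ge1$ such that, for $1\le j\le J$ and $x\in\mathcal U$:*

1. *$|\psi_j-2^jf|\le CJ$ on $Q$.*
2. *If $\|y\|_{J,x}\le1/2$, then $f(x+y)+f(x-y)-2f(x)\le CJ2^{-J}$.*
3. *$\|y\|_{j,x}\le C_1J\|y\|_{J,x}$ for all $y$.*

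*Proof* Let $v\in Q$. The function $g\mapsto\langle g,v\rangle-f^*(g)$ is $4\sqrt d$-Lipschitz and at most $f(v)$. It equals $f(v)$ at a subgradient $g_0$ of $f$ at $v$, and $|g_0|\le1$. The integral is therefore at most $C\exp(2^jf(v))$. Restricting it to the ball of radius $2^{-j}$ about $g_0$ shows that it is at least $c2^{-jd}\exp(2^jf(v))$. This proves part 1.

Let $\|y\|_{J,x}\le1/2$. Then $x\pm y\in Q$ by (3). By (5), the second difference $\psi_J(x+y)+\psi_J(x-y)-2\psi_J(x)$ is at most $1/2$. Part 2 now follows from part 1.

By parts 1 and 2, the same second difference of $\psi_j$ is at most $CJ$. By (5), it is at least $2t-2\ln(1+t)\ge t-1$, where $t=\|y\|_{j,x}$. Thus $t\le CJ$, and part 3 follows by homogeneity. □

### 3.4 Representatives and their codes

Put $\rho=1/(600C_1J)$ and $\mathcal E_x=\{v:\|v-x\|_{J,x}\le\rho\}$. Let $\mathcal X\subseteq\mathcal U$ be a maximal set whose ellipsoids $\mathcal E_x$ are pairwise disjoint. We call its points *representatives*.

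For each $u\in\mathcal U$, the ellipsoid $\mathcal E_u$ meets $\mathcal E_x$ for some $x\in\mathcal X$. Two applications of (4) at a common point give
$$\|u-x\|_{J,x}\le\rho+\frac{\rho}{(1-\rho)^2}\le3\rho.\tag{6}$$

For $j\ge1$, distinct representatives $x,x'$ are *$j$-neighbors* if
$$\min\big(\|x-x'\|_{j,x},\ \|x-x'\|_{j,x'}\big)\le\tfrac18.$$
Any two distinct representatives are $0$-neighbors.

**Lemma 4** *There is a constant $C_2\ge1$ such that, for $0\le j\le J$, each representative has fewer than*
$$\nu_j=C_2J^{3d/2}\,2^{(J-j)d/2}$$
*$j$-neighbors.*

*Proof* For a set $W$, let $V(W)=\int_W\sqrt{\det\nabla^2\psi_J}$. This quantity is invariant under affine changes of coordinates. By (4), $V(\mathcal E_x)\ge c\rho^d$. The gradient of $\psi_J$ is injective, so the Cauchy–Schwarz inequality gives
$$V(W)^2\le\operatorname{vol}(W)\,\operatorname{vol}\big(\nabla\psi_J(W)\big).\tag{7}$$
With (3), we obtain $V(Q)\le C2^{Jd/2}$. The disjoint ellipsoids all lie in $Q$, which proves the case $j=0$.

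Let $j\ge1$ and let $x'$ be a $j$-neighbor of $x$. By (4), $\|x'-x\|_{j,x}\le1/7$. By Lemma 3, every $v\in\mathcal E_{x'}$ satisfies $\|v-x'\|_{j,x'}\le1/600$. Using (4) again, we find
$$\mathcal E_{x'}\subseteq W:=\{v:\|v-x\|_{j,x}\le1/4\}.$$

Choose coordinates in which $\|\cdot\|_{j,x}$ is Euclidean. On the ball of radius $1/2$ about $x$, which lies in $Q$, the function $\psi_j$ is within $1/4$ of an affine function by (5). We apply part 1 of Lemma 3 at levels $j$ and $J$. It shows that, on this ball, $\psi_J$ is within $M=CJ2^{J-j}$ of an affine function.

By convexity, $\nabla\psi_J(W)$ then lies in a ball of radius $8M$. Hence $V(W)\le CM^{d/2}$ by (7). Division by $c\rho^d$ gives the claim. □

Let $t_j=\lceil\log((J+2)\nu_j)\rceil$. Then $0\le t_{j-1}-t_j\le d$.

**Lemma 5** *The representatives can be given binary codes of length $t_0$ such that, for each $j$, any two $j$-neighbors differ within their first $t_j$ bits. In particular, all codes are distinct.*

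*Proof* Assign the codes one at a time. An earlier $j$-neighbor excludes a fraction $2^{-t_j}$ of all strings. The total excluded fraction is at most $\sum_{j=0}^J\nu_j2^{-t_j}<1$, so some string remains. □

## 4 Construction of the controller

### 4.1 Step-wise computation of a code

**Definition 2** Let $\mathcal Y\subseteq\mathcal X$ be nonempty, and let each of its points carry one of $q$ labels. A *selector* for $\mathcal Y$ at level $j$ with radius $\delta\in[3\rho,1/8]$ is a machine that outputs the label of a point of $\mathcal Y$ and has the following property. Suppose that the scenario $u$ satisfies $\|u-x\|_{j,x}\le\delta$ for some $x\in\mathcal Y$. Then, with probability at least $1-4^{-J}$, the output is the label of some $x'\in\mathcal Y$ with $\|u-x'\|_{j,x'}\le4\delta$.

Sections 4.2 and 4.3 construct selectors with at most $qJ^C2^{jp}$ states. They are combined as follows.

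**Algorithm 1** Computation of a representative.

1. Run a selector for $\mathcal X$ at level $J$ with radius $3\rho$. The label of a point is the first $t_J$ bits of its code. Store the output.
2. For $j=J,\dots,1$, let $\mathcal Y$ consist of the representatives whose codes begin with the $t_j$ stored bits. Label them by their next $t_{j-1}-t_j$ bits. Run a selector for $\mathcal Y$ at level $j$ with radius $1/50$, and append its output.
3. Return the representative with the stored code.

**Lemma 6** *With selectors of the stated size, Algorithm 1 is a machine with at most $J^C2^{Jp}$ states. In every scenario $u$, with probability at least $1-2^{-J}$, it returns a representative $x$ with $\|u-x\|_{J,x}\le12\rho$.*

*Proof* Step 1 uses $2^{t_J}\le J^C$ labels. Round $j$ of step 2 needs one selector, with at most $2^d$ labels, for each stored prefix. Since $p\ge d/2$, this round has at most
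$$2^{t_j}J^C2^{jp}\le J^C2^{(J-j)d/2+jp}\le J^C2^{Jp}$$
states. Summing over the rounds gives the bound on the size.

By (6), the condition of Definition 2 holds in step 1. Suppose that this selector succeeds. Fix a representative $x$ that has the stored prefix and satisfies $\|u-x\|_{J,x}\le12\rho$. By Lemma 3, $\|u-x\|_{j,x}\le1/50$ at all levels $j$.

Assume that the bits stored before round $j$ agree with the code of $x$. Then $x\in\mathcal Y$, so the condition of Definition 2 holds again. On success, the output is the label of some $x'\in\mathcal Y$ with $\|u-x'\|_{j,x'}\le0.08$. By (4),
$$\|x-x'\|_{j,x}\le0.02+\frac{0.08}{0.98\cdot0.92}<\frac18.$$
The codes of $x$ and $x'$ share their first $t_j$ bits, so Lemma 5 forces $x'=x$. By induction, the algorithm returns $x$ unless a selector fails. The probability of a failure is at most $(J+1)4^{-J}\le2^{-J}$. □

### 4.2 Selectors for every dimension

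The next lemma realizes arbitrary sums of exponentials with exponents in a box of $n^d$ lattice points. For $d\ge2$ it uses only about the square root of this number of states.

**Lemma 7** *Let $n$ be a perfect square. For each $x\in\mathcal Y$, let $c_x>0$ and $a_x\in\{0,\dots,n-1\}^d$. There is a machine with at most $Cqn^p$ states that, in every scenario $u$, outputs the label $o$ with probability proportional to*
$$\sum_{x\text{ with label }o}c_xe^{\langle a_x,u\rangle}.$$
*It makes at most $|\mathcal Y|e^{Cn}$ probes in expectation.*

*Proof* An *$i$-filter* is a single state that probes coordinate $i$. On outcome $\omega$, it passes with probability $(1+\omega)/6$, rejects with probability $(5-4\omega)/6$, and otherwise repeats. It makes at most two probes in expectation, and eventually passes with probability
$$\frac{1+\theta_i}{6-3\theta_i}=\frac{e^{u_i}}3.$$

Put $h=\lfloor d/2\rfloor$ and $[n]=\{0,\dots,n-1\}$. For even $d$, let
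$$\mathcal L=[n]^h\times\{0\}^h,\qquad\mathcal R=\{0\}^h\times[n]^h.$$
For odd $d$, let $b=\sqrt n$ and
$$\mathcal L=\big([n]^h\times\{0,b,\dots,n-b\}\times\{0\}^h\big)\cup\big(\{0\}^h\times[n]\times\{0\}^h\big),$$
$$\mathcal R=\{0\}^h\times[b]\times[n]^h.$$
Both sets have at most $2n^p$ elements, and $[n]^d\subseteq\mathcal L+\mathcal R$. Write $a_x=a_x'+a_x''$ with $a_x'\in\mathcal L$ and $a_x''\in\mathcal R$.

In either set, every nonzero vector has a parent in the same set, obtained by decreasing one coordinate $i$ by one. Fix such a parent and put an $i$-filter on the connecting edge. Both sets become trees with root $0$. The machine consists of $\mathcal L$ and one copy of $\mathcal R$ for each label.

An *attempt* starts at the root of $\mathcal L$. At a node $v$ of $\mathcal L$, it tries the filter to each child with probability $1/(d+1)$. It therefore reaches $v$ with probability $(3d+3)^{-|v|_1}e^{\langle v,u\rangle}$. In addition, for each $x$ with $a_x'=v$, it jumps from $v$ with probability
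$$\xi c_x(3d+3)^{|a_x'|_1}3^{|a_x''|_1}$$
to the node $a_x''$ in the copy of $\mathcal R$ for the label of $x$. From there it passes through the filters to the root and outputs this label. Any rejection, and any unassigned probability, starts a new attempt.

We normalize $\max_xc_x=1$ and take $1/\xi=(d+1)|\mathcal Y|(3d+3)^{dn}$. The probabilities at each node then sum to at most one. An attempt ends through the jump of $x$ with probability exactly $\xi c_xe^{\langle a_x,u\rangle}$, which gives the stated distribution. It produces an output with probability at least $\xi e^{-dn}$, and it makes at most $Cn$ probes in expectation. □

**Lemma 8** *For every $d$, there are selectors with at most $qJ^C2^{jp}$ states that make at most $\exp(CJ^32^J)$ probes in expectation in every scenario.*

*Proof* Let $\Lambda=CJ/\delta^2$ with $C$ large. Round $\Lambda\nabla\psi_j(x)$ to the nearest integer vector $a_x$, and put
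$$\ell_x(u)=\Lambda\psi_j(x)+\langle a_x,u-x\rangle.$$
Then $\ell_x(u)$ differs from $\Lambda\psi_j(u)-\Lambda D_j(u,x)$ by at most $d$.

Adding a common vector to all exponents does not change the ratios of the weights $e^{\ell_x(u)}$. By (3), Lemma 7 therefore applies to these weights with $n\le C\Lambda2^j\le CJ^32^j$. This gives the bounds on states and probes.

Suppose that $\|u-x\|_{j,x}\le\delta$ and $\|u-x'\|_{j,x'}>4\delta$. By (5),
$$D_j(u,x)\le\delta^2,\qquad D_j(u,x')\ge4\delta-\ln(1+4\delta)\ge5\delta^2 .$$
All such points $x'$ together have relative weight at most $|\mathcal X|\exp(2d-4\Lambda\delta^2)$. Since $\ln|\mathcal X|\le CJ$ by Lemma 4, this is at most $4^{-J}$. □

### 4.3 Selectors with polynomial running time

**Lemma 9** *For $d\ge4$, there are selectors with at most $qJ^C2^{jd/2}$ states that make at most $J^C2^{(d+3)J}$ probes in expectation in every scenario.*

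*Proof* Let $I$ be the least even integer with $12\sqrt d\,2^{j-I}\le\delta$. Then $I\ge2$ and $2^I\le CJ2^j$. For $y$ in the grid $\mathcal G=\{-2^I,\dots,2^I\}^d$, let $x(y)$ minimize $\|2^{-I}y-x\|_{j,x}$ over $x\in\mathcal Y$.

Call $y$ *accurate* if $|y-2^Iu|_\infty\le5$. By (3), an accurate $y$ satisfies $\|2^{-I}y-u\|_{j,x}\le\delta$ for all $x$. Under the condition of Definition 2, it follows that $\|u-x(y)\|_{j,x(y)}\le3\delta$. So it suffices to output the label of $x(y)$ for an accurate $y$. The machine will read half of $y$, guess the other half, forget the first half, and check the guess.

*Measurements* Let $\lambda=CJ$ be a large integer and $0\le l\le I$. A *measurement of $u_i$ with precision $l$* considers $t=-2^l,\dots,2^l$ in turn. For each $t$ it runs a walk from $0$ until it reaches $\pm\lambda2^l$. On probe outcome $\omega$, the walk moves up with probability $e^{-t2^{-l}}(1+\omega)/8$, moves down with probability $(2-\omega)/8$, and otherwise stays. The result is the first $t$ whose walk ends at the lower boundary, or $2^l$ if there is none.

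The odds of moving up rather than down are $\exp(u_i-t2^{-l})$. If $|t-2^lu_i|\ge1$, the gambler's ruin formula shows that the walk ends against its drift with probability at most $e^{-\lambda}$. Hence the result satisfies $|t-2^lu_i|\le2$, except with probability at most $2^{I+2}e^{-\lambda}$. We then call the measurement *correct*. It uses at most $C\lambda4^l$ states and $C\lambda^28^l$ probes in expectation.

*An attempt* Put $h=\lfloor d/2\rfloor\ge2$ and $\mu_l=16\cdot2^{I-l}$. The machine repeats the following steps until it produces an output.

1. If $d$ is odd, measure $u_d$ with precision $I$. Call the result $y_d$, and keep only $y_d\bmod\mu_{I/2}$.
2. For $i=1,\dots,h$, measure $u_i$ with precision $I$. Call the result $y_i$, and keep only $y_i\bmod\mu_{I-1}$.
3. For $l=I-1,\dots,1$, treat $i=1,\dots,h$ as follows. Measure $u_i$ with precision $l$, with result $t$. Take the element of the stored residue class that is nearest to $2^{I-l}t$, and keep it modulo $\mu_{l-1}$.
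4. In one transition, draw $y$ uniformly from the vectors in $\mathcal G$ that agree with the stored residues. Reject if there is none. Keep only the label of $x(y)$, the coordinates $y_{h+1},\dots,y_{2h}$ and, if $d$ is odd, $z=\lfloor2^{-I/2}y_d\rfloor$.
5. For $l=0,\dots,I$, reduce the stored coordinates modulo $\mu_l$, and treat $i=h+1,\dots,2h$ as follows. Measure $u_i$ with precision $l$, with result $t$. Reject unless $2^{I-l}t-y_i$ is within $3\cdot2^{I-l}$ of a multiple of $\mu_l$.
6. If $d$ is odd, measure $u_d$ with precision $I/2$, and reject unless the result is within $4$ of $z$.
7. Output the stored label.

*Correctness* Suppose that all measurements in an attempt are correct. In step 3 we have $|2^{I-l}t-y_i|\le4\cdot2^{I-l}<\mu_l/2$, so $y_i$ is recovered each time. Its residue modulo $\mu_0$ determines it within $\mathcal G$.

In step 5, a guess with $|y_i-2^Iu_i|\le1$ passes every check. Conversely, a guess that passes the checks $0,\dots,l$ satisfies
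$$|y_i-2^Iu_i|\le5\cdot2^{I-l}.$$
To see this by induction, note that the error before check $l$ is at most $10\cdot2^{I-l}$, also for $l=0$. Hence $|2^{I-l}t-y_i|\le12\cdot2^{I-l}$. The multiple of $\mu_l$ in the check must then be zero, and the bound follows.

In step 6, the value $y_d$ measured in step 1 passes. Any other value in its residue class changes $z$ by a nonzero multiple of $16$ and fails. Thus only accurate vectors are accepted, and at least one possible guess is accepted.

An attempt contains an incorrect measurement with probability at most $\zeta=2d(I+1)2^{I+2}e^{-\lambda}$. If $\zeta\le1/2$, it produces an output with probability at least $1/(2|\mathcal G|)$. The attempts are independent, so the final output comes from an inaccurate vector with probability at most $2|\mathcal G|\zeta$. This is at most $4^{-J}$ when the constant in $\lambda$ is large. The expected number of probes is at most $C|\mathcal G|\lambda^28^I\le J^C2^{(d+3)J}$.

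*Size* During a measurement with precision $l$, the stored data consist of at most a label, $h$ residues with moduli at most $2\mu_l$ and, for odd $d$, one of $C2^{I/2}$ further values. Since $h\ge2$,
$$(2\mu_l)^h\,4^l\le C2^{hI}.$$
Each of the at most $2d(I+1)$ measurements therefore contributes at most $Cq\lambda2^{dI/2}$ states. □

### 4.4 Proof of Theorem 1

The controller runs Algorithm 1, using the selectors of Lemma 8 if $d\le3$ and those of Lemma 9 if $d\ge4$. When the algorithm returns $x$, the controller stays in the corresponding memory state and follows $\pi_x$.

By Lemmas 2, 3 and 6, in every scenario $u$,
$$\mathbb E\,[G_u^*-G_u^{\pi_x}]\le C\tau^2J2^{-J}+2^{-J}.$$
Choose the least $J\ge2$ for which the right side is at most $\varepsilon/2$. Then $2^J\le C\kappa\log\kappa$, and Lemma 6 gives the bound on the memory.

Let $S$ be the time at which the algorithm returns. Lemmas 8 and 9 give $\mathbb ES\le T\exp(C\kappa^2)$ for $d\le3$ and $\mathbb ES\le CT\kappa^{d+4}$ for $d\ge4$.

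For $\gamma<1$, the span bound in the proof of Lemma 2 applies to every pure policy in every scenario. It shows that changing the initial state changes the gain of $\pi_x$ by at most $4\tau(1-\gamma)$. Gains lie in $[0,1]$ and $1-\gamma^S\le(1-\gamma)S$, so
$$G_u^\sigma\ge\mathbb E\,G_u^{\pi_x}-(1-\gamma)(\mathbb ES+4\tau).$$
For $\gamma=1$, the same inequality follows by taking the limit with the controller fixed. We have $\tau\le\kappa$ and $1/\varepsilon\le\kappa$. Hence the last term is at most $\varepsilon/2$ whenever $1-\gamma\le1/H$, provided that the constant in $H$ is large enough. □

## 5 Examples

We prove Theorem 2 with a prediction problem. Its loss is quadratic, as in the actuator example of Engelen et al. (2026).

### 5.1 A grid of scenarios

For an integer $n\ge2$, let $\Delta=1/(4dn)$. The scenarios $\theta$ and the actions $a$ both range over the $K=n^d$ points of
$$\Big\{\tfrac1{4d}+\Delta,\ \tfrac1{4d}+2\Delta,\ \dots,\ \tfrac1{2d}\Big\}^d.$$
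The states are the pairs $(i,b)\in\{0,\dots,d\}\times\{0,1\}$, and the reward is $b$. The initial distribution is arbitrary.

From any state, the next index is $i\ge1$ with probability $\theta_i$, and $i=0$ otherwise. Given this index, the next bit is $1$ with probability $3/4-|a-e_i|^2/4$. Here $e_0=0$ and $e_1,\dots,e_d$ are the unit vectors. The model has dimension $d$. All transition probabilities are at least $1/(16d)$, so we may take $\tau=T=16d$.

Since $e_i$ has mean $\theta$, playing $a$ instead of $\theta$ lowers the next expected reward by $|a-\theta|^2/4$. For small $\varepsilon$, let $n$ be the largest integer with $\Delta^2/64>\varepsilon$. Then $n\ge c\varepsilon^{-1/2}$.

Consider a controller with $m$ memory states whose mean loss over the scenarios is below $\Delta^2/64$. By continuity, we may assume $1/2\le\gamma<1$. Let $\eta_\theta$ be the normalized discounted frequency of actions other than $\theta$ in scenario $\theta$. The loss in this scenario is at least $\Delta^2\eta_\theta/8$. Therefore
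$$\sum_\theta\eta_\theta<K/8.\tag{8}$$

At least $K/2$ scenarios have $\eta_\theta<1/2$. For each of them, some pair of an MDP state and a memory state chooses the action $\theta$ with probability greater than $1/2$. These pairs are distinct, so
$$Nm\ge K/2\ge c\varepsilon^{-d/2}.$$
The argument allows the initial memory state to depend on $\theta$. This proves Theorem 2 for $d\ge2$.

### 5.2 One parameter

For $d=1$ we use the tree argument of Leighton and Rivest (1986). Consider the chain on the $Nm$ pairs of MDP and memory states, restarted with probability $1-\gamma$ in each step. It has one closed class, and its stationary distribution is the normalized discounted occupation measure. Its transition probabilities are nonnegative combinations of $\theta$ and $1-\theta$.

By the Markov chain tree theorem, the stationary probability of a pair $v$ is proportional to the sum, over spanning trees directed to $v$, of the products of their edge probabilities. It is thus proportional to
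$$\sum_{l=0}^{Nm-1}c_{v,l}\,e^{l\phi},\qquad\phi=\ln\frac\theta{1-\theta},$$
with coefficients $c_{v,l}\ge0$ that do not depend on $\theta$. Hence the discounted action distribution arises, by a randomization independent of $\theta$, from a variable $l\in\{0,\dots,Nm-1\}$. The law of $l$ forms an exponential family with natural parameter $\phi$.

Number the scenarios in increasing order, and let $\bar l_k$ be the mean of $l$ in scenario $k$. The laws of $l$ in scenarios $k$ and $k+1$ have total variation distance $V_k\ge1-\eta_k-\eta_{k+1}$. By (8), $\sum_kV_k\ge K-1-K/4\ge K/4$.

The two Kullback–Leibler divergences between these laws sum to $(\phi_{k+1}-\phi_k)(\bar l_{k+1}-\bar l_k)$. By Pinsker's inequality, this is at least $4V_k^2$. Moreover, $0<\phi_{k+1}-\phi_k\le6\Delta$. Summation and the Cauchy–Schwarz inequality give
$$6\Delta Nm\ge4\sum_kV_k^2\ge K/4.$$
Since $\Delta=1/(4K)$, we obtain $Nm\ge K^2/6\ge c/\varepsilon$. This completes the proof of Theorem 2. □

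## 6 Conclusions

We considered concurrent MDPs of fixed dimension $d$ with common rewards, bounded hitting times and a long enough horizon. In the worst case, loss $\varepsilon$ in every scenario takes $\varepsilon^{-\max(1,d/2)}$ memory states, up to a polylogarithmic factor. The exponent is the same for the weighted sum and for the largest loss over the scenarios. With two or more parameters, being told the scenario does not lower it.

*Future work* We have not determined the power of the logarithm. For $d=2$ and $d=3$, we do not know whether the optimal exponent can be attained with polynomial inference time. Our controllers are randomized and may use very small transition probabilities, so the corresponding question for deterministic controllers also remains open.
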